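\documentclass[a4paper,USenglish]{article}

\usepackage[USenglish]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{xspace}
\usepackage{hyperref}
\usepackage[ruled,vlined]{algorithm2e}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dar}{\textsc{Dial-a-Ride}\xspace}
\newcommand{\smartstart}{\textsc{Smartstart}\xspace}
\newcommand{\densest}{\textsc{Densest}\xspace}
\newcommand{\survey}{\textsc{Survey}\xspace}
\newcommand{\opt}{\textsc{Opt}\xspace}
\newcommand{\optS}{\textsc{Opt}(\sigma)}
\newcommand{\algS}{\textsc{Alg}(\sigma)}
\newcommand{\rdet}{\rho_{\mathrm{det}}}
\newcommand{\rrand}{\rho_{\mathrm{rand}}}
\DeclareMathOperator{\tour}{tour}

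\begin{document}

\title{Tight Bounds for Non-Preemptive Online Dial-a-Ride with Hidden Destinations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
An ordinary elevator learns the destination of a passenger only after the passenger has boarded, and it cannot drop the passenger anywhere else.
For this non-preemptive form of online \dar, with finite capacity~$c$ and the makespan objective, Lipmann et al.\ [ESA'02] placed the deterministic competitive ratio on general metric spaces between $\max\{3.12,c\}$ and~$2c+2$.

We prove a lower bound of $2c$ on general metric spaces, which closes this gap up to an additive~$2$.
If the guarantee may contain an additive constant that depends on the space, then the worst deterministic ratio over all finite metric spaces is exactly~$2c$.
In the same sense, the randomized ratio against an oblivious adversary lies between $c$ and~$c+1$, and here the lower bound already holds on the line.
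We also determine both ratios for every individual finite metric space up to a constant factor.
For an elevator with $n$ equally spaced floors they are $\Theta(\min\{c,\log n\})$, with or without an additive constant.
\end{abstract}

\section{Introduction}\label{sec:intro}

In online \dar, a server of capacity~$c$ receives transportation requests over time and has to complete them as early as possible.
The standard example is an elevator.
With this example in mind, Birx and Disser~\cite{BirxDisser} determined the competitive ratio of the algorithm \smartstart~\cite{Ascheuer} on the line, which is~$2$ if the server must return to the origin and roughly~$2.94$ otherwise.
Neither number depends on the capacity or on the height of the building.

\smartstart computes optimal schedules for the waiting passengers, so it needs to know where they are going.
Most elevators do not have this information.
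A passenger first boards and then presses a floor button, and from that moment on occupies a place until the chosen floor is reached.
Lipmann, Lu, de Paepe, Sitters and Stougie~\cite{Lipmann} introduced the corresponding model, in which a destination stays \emph{hidden} until the request is loaded.
They considered deterministic algorithms that return to the origin, on general metric spaces.
If requests may be unloaded on the way, the competitive ratio is exactly~$3$.
Without such preemption, they proved a lower bound of $\max\{1+\frac32\sqrt2,\,c\}$ and an upper bound of~$2c+2$.
These are the bounds recorded in~\cite{BirxDisser}, and we know of no later improvement.

This leaves two questions.
First, the upper bound $2c+2$ comes from carrying one passenger at a time and driving back empty after each ride.
Can these empty trips be avoided?
Second, the lower bound $c$ is proved on a star with many leaves.
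Do hidden destinations also hurt on the line, where any two rides in the same direction from the same floor overlap?
We show that, on general metric spaces, avoiding the empty trips requires randomization, and that on the line the loss is logarithmic in the number of floors until it reaches order~$c$.

\subparagraph*{Results and techniques.}

All our results concern the non-preemptive problem with hidden destinations and finite capacity~$c$.
Unless we call a ratio \emph{strict}, it allows an additive constant that may depend on the metric space and on~$c$.
Lower bounds of this kind also hold for strict ratios.
Randomized algorithms face an oblivious adversary.
Table~\ref{tab:results} gives an overview.

\begin{table}[ht]
\centering\small
\begin{tabular}{llccl}
\toprule
space & algorithms & lower bound & upper bound & \\
\midrule
general & deterministic, strict & $2c$ & $2c+2$ \cite{Lipmann} & Thm.~\ref{thm:det}\\
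worst finite space & deterministic & $2c$ & $2c$ & Thm.~\ref{thm:det}\\
worst finite space & randomized & $c$ & $c+1$ & Thm.~\ref{thm:rand}\\
given finite space & deterministic & $\kappa$ & $2\kappa$ & Thm.~\ref{thm:every}\\
given finite space & randomized & $\kappa/4$ & $2\kappa$ & Thm.~\ref{thm:every}\\
$n$ equally spaced floors & all of the above & \multicolumn{2}{c}{$\Theta(\min\{c,\log n\})$} & Thm.~\ref{thm:line}\\
\bottomrule
\end{tabular}
\caption{Competitive ratios with hidden destinations. The parameter $\kappa\in[1,c]$ depends on the space and on~$c$ and is defined in~(\ref{eq:kappa}).}
\label{tab:results}
\end{table}

Our deterministic algorithm \densest fills the server and then delivers only the subset of passengers that is cheapest relative to the sum of their distances.
A parameter $\kappa\le c$ measures how expensive this subset can be, and the competitive ratio of \densest is at most $2\kappa$ (Section~\ref{sec:detupper}).

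Our main result is the lower bound of $2c$ (Section~\ref{sec:detlower}).
It needs an instance on which the online server spends twice the ride length on nearly every passenger, while the optimum is almost always full.
These requirements pull in opposite directions, because the optimum stays full only if there are passengers waiting wherever it delivers.
Our adversary sends passengers only to points from which the online server has \emph{already} collected equally many, and turns all requests still waiting there into trivial ones.
The optimum can then chain the rides in reverse order of their discovery.
The process has to be started with some rides that cannot be chained, and a harmonic sum shows that their share vanishes.

This adversary relies on the first passengers at a point being unrepresentative of the others.
Our randomized algorithm \survey rules this out by serving a small random sample first and planning its empty moves from the outcome (Section~\ref{sec:randupper}).
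It saves the factor~$2$, but the factor~$c$ remains: if there are many kinds of destinations that are hard to combine, then most kinds are absent from the server at any given time (Section~\ref{sec:randlower}).
On the line, the kinds are the scales of distance, and a building with $n$ floors has about $\log n$ of them (Section~\ref{sec:line}).

\subparagraph*{Significance.}

Both ends of the gap of Lipmann et al.\ turn out to be meaningful: the leading term is $2c$ for deterministic algorithms and, on finite spaces with an additive constant, $c$ for randomized ones.
For the elevator, knowing destinations in advance or being allowed to preempt each gives a constant ratio~\cite{Ascheuer,Lipmann}, while having neither costs a factor of $\Theta(\min\{c,\log n\})$.
Separate call buttons for ``up'' and ``down'' do not change this, since in our lower bounds on the line everybody starts on the ground floor.

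We do not determine the additive term in the strict deterministic ratio, nor the leading constant for deterministic algorithms on the line, where we obtain bounds of $c$ and~$2c$.
We also do not know whether our randomized upper bound has a strict counterpart.
Our results do not affect the gaps for known destinations.

\subparagraph*{Further related work.}

With known destinations, the strict deterministic ratio of the closed problem is $2$ on general metric spaces~\cite{Ascheuer} and at least $1.76$ on the line~\cite{BirxThesis}.
For the open problem, the bound of~\cite{BirxDisser} has been improved to $2.457$ on all metric spaces~\cite{Lazy}, and there is a lower bound of $2.05$ on the line~\cite{BDS}.

A server that is refilled at a single point resembles a reordering buffer~\cite{RSW}.
For that problem, Gamzu and Segev~\cite{GamzuSegev} gave an $O(\log n)$-competitive algorithm on the line by grouping requests geometrically by distance, and Bienkowski et al.~\cite{Downscaling} showed that shrinking the buffer can cost a factor of $\Omega(\log n)$.
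Our bounds for the line use geometric scales in the same spirit.
The problems differ in that our server has to travel in order to refill, and our optimum is not bound to any input order.

Several of our tools are standard.
Bounding the optimum by the total ride length divided by~$c$ is the flow bound (see~\cite{CharikarRaghavachari}), and completing rides to an Eulerian graph goes back at least to~\cite{FHK}.
The harmonic sum in Section~\ref{sec:detlower} is of the kind used for online load balancing~\cite{ANR}.
\survey combines learning from an initial sample, as in~\cite{DevanurHayes}, with greedy exploration of a nearly Eulerian graph, as in~\cite{DengPapadimitriou}.

\section{Preliminaries}\label{sec:prelim}

Let $(M,d)$ be a finite metric space with $n\ge2$ points, diameter~$D$ and an origin~$o$.
We scale distances so that distinct points have distance at least~$1$.
A server of capacity $c\in\N$ starts at~$o$ at time~$0$ and moves with at most unit speed.
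An instance is a finite family $\sigma$ of requests $(a_i,b_i;r_i)$ with source $a_i\in M$, destination $b_i\in M$ and release time $r_i\ge0$.
A request is \emph{trivial} if $a_i=b_i$.

An online algorithm learns of a request and its source at time~$r_i$.
It loads requests one by one, in an order of its choice, and learns $b_i$ when the request is loaded.
We call a loaded request a \emph{passenger}.
There are never more than $c$ passengers, and a passenger can be unloaded only at its destination.
Loading and unloading take no time.
The cost $\algS$ is the time at which all requests are delivered and the server is back at the origin, and $\optS$ is the least cost of a schedule that knows $\sigma$ in advance.

An algorithm is \emph{$\rho$-competitive} if there is a constant $\beta$ such that $\E[\algS]\le\rho\cdot\optS+\beta$ for all~$\sigma$, and \emph{strictly} $\rho$-competitive if this holds with $\beta=0$.
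We write $\rdet(M,c)$ and $\rrand(M,c)$ for the infimum of all $\rho$ for which there is a $\rho$-competitive deterministic or randomized algorithm, respectively.
Running times are not restricted.
Up to and including Section~\ref{sec:randlower}, constants in $O(\cdot)$ may depend on $M$, on $c$ and on parameters of the algorithm, but not on~$\sigma$.

Our lower bound proofs use only the distances between points at which requests are loaded or unloaded.
They therefore remain valid if the server moves in a larger space containing~$M$, such as the real line or a graph with continuous edges.
They also hold for the \emph{open} variant, in which the server need not return.
Returning increases the optimum by at most $D$ and by at most a factor of~$2$.
Hence our upper bounds hold for the open variant too, with strict ratios doubled.

We describe sets of requests by vectors $x\ge0$ indexed by the arcs $(u,v)$ with $u,v\in M$ and $u\ne v$, where $x_{uv}$ counts the requests from $u$ to~$v$.
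For any real vector $x\ge0$, let
\begin{equation*}
\Lambda(x):=\sum_{u\neq v}d(u,v)\,x_{uv},\qquad
\Phi(x):=\min\{\Lambda(z): z\ge x\text{ is a circulation}\}.
\end{equation*}
We write $\Lambda(R)$ and $\Phi(R)$ for the values at the vector of a set $R$ of requests.
The function $\Phi$ is monotone, positively homogeneous and subadditive, and for integral $x$ the minimum is attained by an integral circulation.
Adding reverse arcs shows that $\Phi\le2\Lambda$, and hence
\begin{equation}\label{eq:lipschitz}
\Phi(x')\le\Phi(x)+2D\,\|x'-x\|_1\qquad\text{for all }x,x'\ge0.
\end{equation}

\begin{lemma}\label{lem:opt}
Every instance $\sigma$ satisfies the following.
\begin{enumerate}[label=(\alph*)]
\item If $0\le t\le\optS$ and all requests of $R\subseteq\sigma$ are released at or after time~$t$, then $\Lambda(R)\le c\,(\optS-t)$.
\item We have $\Phi(\sigma)\le c\cdot\optS$.
\item If all release times are $0$, then $\optS\le\Phi(\sigma)/c+O(1)$.
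\end{enumerate}
\end{lemma}
\begin{proof}
For (a), each request of $R$ is on board for time at least $d(a_i,b_i)$ within $[t,\optS]$, and at most $c$ requests are on board at once.

For (b), assign the passengers of the optimum to $c$ seats.
The rides of one seat, joined in their order and closed up through the origin, form a closed walk of length at most $\optS$.
The sum of these $c$ walks is a circulation that contains all requests.

For (c), let $x$ be the vector of $\sigma$ and let $z\ge\lceil x/c\rceil$ be an optimal integral circulation, where we round componentwise.
By (\ref{eq:lipschitz}), we have $\Lambda(z)\le\Phi(x)/c+2Dn^2$.
Visit all points on a closed tour of length at most $nD$, serving the trivial requests, and insert an Euler tour of each component of~$z$.
Each traversal of an arc $(u,v)$ can carry $c$ requests from $u$ to~$v$, so all requests are served.
\end{proof}

Next, we measure how much can be saved by delivering passengers together.
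Let $s\in M$ and let $X=(v_1,\dots,v_k)$ be a tuple of points of $M\setminus\{s\}$, possibly with repetitions.
For $I\subseteq\{1,\dots,k\}$, let $\tour(s,X_I)$ be the length of a shortest closed walk through $s$ and all $v_i$ with $i\in I$.
We define
\begin{equation}\label{eq:lambda}
\lambda(s,X):=\min_{I\neq\emptyset}\ \frac{\tour(s,X_I)}{2\sum_{i\in I}d(s,v_i)}
\end{equation}
and
\begin{equation}\label{eq:kappa}
\kappa=\kappa(M,c):=c\cdot\max\bigl\{\lambda(s,X): s\in M,\ X\in(M\setminus\{s\})^c\bigr\}.
\end{equation}
Singletons show that $\lambda(s,X)\le1$.
Since $\tour(s,X_I)\ge2\max_{i\in I}d(s,v_i)$, we also have $\lambda(s,X)\ge1/k$.
Thus $1\le\kappa\le c$.

\section{Upper Bound for Deterministic Algorithms}\label{sec:detupper}

The algorithm \densest (Algorithm~\ref{alg:densest}) works in rounds.
In each round it follows a tour through the sources of the waiting requests, and it leaves this tour for an \emph{excursion} whenever the server becomes full.
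In particular, there is always a free seat when a request is to be loaded.

\begin{algorithm}[ht]
\DontPrintSemicolon
\For{$j=1,2,\dots$}{
  wait at $o$ until some request is waiting\;
  $t_j\leftarrow$ current time; $R_j\leftarrow$ set of waiting requests\;
  \ForEach{source $s$ along a shortest closed tour from $o$ through the sources of $R_j$}{
    \While{a request of $R_j$ is waiting at $s$}{
      load it, and unload all passengers with destination $s$\;
      \If{there are $c$ passengers}{
        let $X$ list their destinations and let $I$ attain the minimum in (\ref{eq:lambda})\;
        deliver the passengers in $I$ on a shortest closed walk from $s$\;
      }
    }
  }
  back at $o$, deliver the remaining passengers on a shortest closed tour\;
}
\caption{\densest}\label{alg:densest}
\end{algorithm}

\begin{lemma}\label{lem:round}
Round $j$ takes time at most
\begin{equation*}
\frac{2\kappa}{c}\Lambda(R_j)+(2\kappa+2)B,\qquad\text{where }B:=\min\{\optS,nD\}.
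\end{equation*}
\end{lemma}
\begin{proof}
The optimum visits all sources and destinations, so the tour through the sources and the final tour each have length at most~$B$.
By (\ref{eq:lambda}) and (\ref{eq:kappa}), an excursion from $s$ has length at most $\frac{2\kappa}{c}\sum_i d(s,b_i)$, where the sum is over the passengers it delivers.
For such a passenger, we have
\begin{equation*}
d(s,b_i)\le d(a_i,b_i)+\ell_i,
\end{equation*}
where $\ell_i$ is the length of the part of the source tour from $a_i$ to~$s$.
The passenger is on board throughout this part, so the numbers $\ell_i$ of the whole round sum to at most~$cB$.
Hence all excursions together have length at most $\frac{2\kappa}{c}(\Lambda(R_j)+cB)$.
\end{proof}

\begin{theorem}\label{thm:densest}
On every finite metric space, \densest is strictly $(6\kappa+5)$-competitive and satisfies
\begin{equation*}
\densest(\sigma)\le2\kappa\cdot\optS+O\bigl(\log(2+\optS)\bigr).
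\end{equation*}
In particular, $\rdet(M,c)\le2\kappa\le2c$.
\end{theorem}
\begin{proof}
Let $N$ be the number of rounds.
For $i\ge2$, all requests of $R_i,\dots,R_N$ are released after time~$t_{i-1}$.
In particular, $t_{N-1}\le\optS$ if $N\ge2$.
If $i=1$, or if the server waits before round~$i$, then $t_i$ is the earliest release time in $R_i\cup\dots\cup R_N$.

It follows that either $t_N\le\optS$, or round $N$ follows round $N-1$ without waiting.
In both cases, the cost is at most $\optS$ plus the duration of the last two rounds (or of the only round).
Lemmas~\ref{lem:round} and~\ref{lem:opt}(a) bound this by
\begin{equation*}
\optS+2\kappa\cdot\optS+2(2\kappa+2)\optS=(6\kappa+5)\optS.
\end{equation*}

For the second bound, let $j$ be the largest index such that all requests of $R_j\cup\dots\cup R_N$ are released at or after time $t_j/2$.
The index $1$ has this property.
For every $i>j$, some request of $R_i\cup\dots\cup R_N$ is released strictly between $t_{i-1}$ and $t_i/2$.
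Thus $t_i>2t_{i-1}$, and the server does not wait before round~$i$.
Round $i-1$ then has positive duration, so $t_i\ge1$.
Together with $t_{N-1}\le\optS$, this gives $N-j+1=O(\log(2+\optS))$.
Applying Lemma~\ref{lem:round} to rounds $j,\dots,N$ and Lemma~\ref{lem:opt}(a) with $t=t_j/2$, we obtain
\begin{equation*}
\densest(\sigma)\le t_j+2\kappa\Bigl(\optS-\frac{t_j}{2}\Bigr)+(N-j+1)(2\kappa+2)nD.
\end{equation*}
The claim follows since $\kappa\ge1$.
\end{proof}

\section{Lower Bound for Deterministic Algorithms}\label{sec:detlower}

In this section, all requests are released at time~$0$, and the adversary fixes each destination at the moment of loading.
Against a deterministic algorithm, this defines an instance on which the algorithm behaves exactly as it did during the construction.
We may assume that the algorithm serves all requests, since otherwise it is not competitive.

We first show that Theorem~\ref{thm:densest} is within a factor of~$2$ of the truth on every space.
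The argument generalizes the star example of~\cite{Lipmann}.

\begin{proposition}\label{prop:kappa}
For every finite metric space, we have $\rdet(M,c)\ge\kappa$.
\end{proposition}
\begin{proof}
Let $s$ and $X=(v_1,\dots,v_c)$ attain the maximum in (\ref{eq:kappa}), and release $h$ requests at~$s$.
Number the seats.
Whenever a request is loaded, put it on a free seat~$i$ and give it destination~$v_i$.

End the trajectory of the server at the last delivery, append a move to~$s$, and cut the result at all loading events.
Every piece after the first loading is a closed walk from $s$ that delivers passengers from a set $I$ of distinct seats.
Its length is therefore at least $\frac{2\kappa}{c}\sum_{i\in I}d(s,v_i)$.
Summing up yields $\algS\ge\frac{2\kappa}{c}\Lambda(\sigma)-D$.
On the other hand, Lemma~\ref{lem:opt}(c) gives $\optS\le\frac2c\Lambda(\sigma)+O(1)$.
Since $\Lambda(\sigma)\ge h$, the claim follows for $h\to\infty$.
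\end{proof}

In this instance the optimum is empty half of the time.
We now construct spaces on which it is almost always full, while the online server does no better than before.

\paragraph*{The space.}
Let $q\ge2$ and $m:=2cq$.
The space $M_q$ consists of disjoint \emph{parts} $V_0,V_1,\dots,V_q$ with $m$ points each.
Points in different parts have distance~$1$, and distinct points in the same part have distance~$2$.
This is the shortest-path metric of a complete multipartite graph.
The origin is arbitrary.

\paragraph*{The adversary.}
For $h\in\N$, release $h$ requests at every point of $V_1\cup\dots\cup V_q$, and let $F:=mh$ be the number of requests in each of these parts.
Every part is either \emph{live} or \emph{retired}, and points of retired parts may hold \emph{tokens}.
Initially, $V_1,\dots,V_q$ are live, $V_0$ is retired, and every point of $V_0$ holds $h$ tokens.
The part that was retired most recently is the \emph{target}.
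The adversary plays phases $0,1,\dots,q-1$ by the following rules.
\begin{enumerate}[label=(\roman*)]
\item A request loaded in a retired part is trivial.
\item A request loaded in a live part is sent to a point of the target that holds a token and is not the destination of any current passenger.
One token is removed from this point.
\item A phase ends as soon as fewer than $c$ points of the target hold a token, possibly at once.
The tokens left on the target are \emph{abandoned}.
Among the live parts, one in which the most requests have been loaded so far is retired.
Each of its points receives one token for every request that has been loaded there.
\end{enumerate}
Rule (ii) can always be followed, because at least $c$ points of the target hold a token and there are at most $c-1$ other passengers.
During phase $i$ there are $q-i$ live parts.
After phase $q-1$ all parts are retired, and rule (i) applies to all remaining requests.
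Every nontrivial request has length~$1$, so $\Lambda(\sigma)$ is the number of tokens removed.
We write $H_q:=\sum_{j=1}^q1/j$.

\begin{lemma}\label{lem:many}
All $q$ phases come to an end, and $\Lambda(\sigma)\ge\frac12FH_q$.
\end{lemma}
\begin{proof}
Let $A$ be the number of requests loaded so far in the parts that are currently live, and let $T$ be the number of existing tokens, including abandoned ones.
Initially $A=0$ and $T=F$.
Rule (ii) moves one unit from $T$ to~$A$, and rule (iii) moves the contribution of one part from $A$ to~$T$.
Hence we always have
\begin{equation}\label{eq:invariant}
A+T=F.
\end{equation}
During a phase we have $T>0$, and thus $A<F$.
Since there is a live part and it had $F$ requests initially, some request is still waiting in a live part.
The algorithm must therefore keep loading such requests until the phase ends.

No point ever holds more than $h$ tokens.
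Hence at most $(c-1)h$ tokens are abandoned per phase, and at most $qch=F/2$ in total.
Consider the end of phase $i-1$, for $1\le i\le q-1$, just before the next part is retired.
All existing tokens are abandoned, so (\ref{eq:invariant}) gives $A\ge F/2$.
There are $q-i+1$ live parts, so the target of phase $i$ receives at least $F/(2(q-i+1))$ tokens.
Every token on the targets of phases $0,\dots,q-1$ is removed or abandoned.
Consequently,
\begin{equation*}
\Lambda(\sigma)\ge F+\sum_{i=1}^{q-1}\frac{F}{2(q-i+1)}-\frac F2=\frac F2H_q.\qedhere
\end{equation*}
\end{proof}

\begin{lemma}\label{lem:algcost}
We have $\algS\ge2\Lambda(\sigma)-2q(c+1)$.
\end{lemma}
\begin{proof}
Consider a phase in which $g$ nontrivial requests are loaded.
At least $g-c$ of them are delivered before the phase ends.
Take two of these deliveries that are consecutive in time, at points $v$ and $v'$ of the target.
If $v\ne v'$, then $d(v,v')=2$.
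If $v=v'$, then by rule (ii) the two requests were never on board together.
The second one was thus loaded after the first was delivered, at a point of a live part, which has distance $1$ from~$v$.
In both cases, at least $2$ time units pass between the deliveries.
The phase therefore lasts at least $2(g-c-1)$, and we sum over the $q$ phases.
\end{proof}

\begin{lemma}\label{lem:optcost}
We have $\optS\le(\Lambda(\sigma)+F)/c+O(1)$.
\end{lemma}
\begin{proof}
View the nontrivial requests as arcs.
A point outside $V_0$ receives one token per outgoing arc and loses one token per incoming arc, so its indegree is at most its outdegree.
The points of $V_0$ have no outgoing arcs and at most $F$ incoming arcs in total.
We can thus balance all degrees by adding at most $F$ arcs from $V_0$ to other parts, each of length~$1$.
Hence $\Phi(\sigma)\le\Lambda(\sigma)+F$, and Lemma~\ref{lem:opt}(c) applies.
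\end{proof}

We combine the three lemmas to obtain our main result.

\begin{theorem}\label{thm:det}
For all $c\in\N$ and $q\ge2$, we have
\begin{equation*}
\rdet(M_q,c)\ge\frac{2c}{1+2/H_q},
\end{equation*}
even if all requests are released at time~$0$.
Consequently, the supremum of $\rdet(M,c)$ over all finite metric spaces is exactly~$2c$, and the best strict competitive ratio of a deterministic algorithm on general metric spaces lies in $[2c,2c+2]$.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:many} and~\ref{lem:optcost} give $\optS\le(1+2/H_q)\Lambda(\sigma)/c+O(1)$, and Lemma~\ref{lem:algcost} gives $\algS\ge2\Lambda(\sigma)-O(1)$.
The constants do not depend on~$h$, and $\Lambda(\sigma)\to\infty$ for $h\to\infty$.
This proves the bound for~$M_q$, which tends to $2c$ for $q\to\infty$.
The upper bound $2c$ is Theorem~\ref{thm:densest}.
A strictly $(2c+2)$-competitive deterministic algorithm for general metric spaces is given in~\cite{Lipmann}.
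\end{proof}

\begin{remark}
The lower bound does not depend on trivial requests being allowed.
Attach to every point a private leaf at distance $1/q$, and let rule (i) send requests to this leaf.
This adds at most $2F$ to $\Phi(\sigma)$, as there are $qF$ requests overall.
Lemmas~\ref{lem:many} and~\ref{lem:algcost} still hold with $\Lambda(\sigma)$ replaced by the number of tokens removed, so we obtain the bound $2c/(1+6/H_q)$.
\end{remark}

\section{Upper Bound for Randomized Algorithms}\label{sec:randupper}

The algorithm \survey has a parameter $p\in(0,1)$ and never carries more than one passenger.
Whenever a request is released, it completes its current move, including the delivery of its passenger, and discards its plan.
This takes time at most~$D$.
It then runs the following procedure on the set $R$ of waiting requests.
\begin{enumerate}
\item Mark every request of $R$ independently with probability~$p$.
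Visit all points and serve each marked request by a round trip from its source.
Let $y$ be the vector of the marked requests.
\item Estimate the vector of the unmarked requests by $\hat x:=\lceil\frac{1-p}{p}y\rceil$, and compute an optimal integral circulation $z\ge\hat x$.
Let $G$ be the directed multigraph formed by the unmarked requests and the \emph{empty arcs} $z-\hat x$.
Trivial requests are loops of~$G$.
\item As long as an unused arc of $G$ leaves the current point, traverse one, by serving the request or by moving empty.
If there is none, move to any point that has an unused outgoing arc and continue from there.
When all arcs are used, return to the origin.
\end{enumerate}
Step~3 only requires the tails of the arcs to be known in advance.
It splits the arcs of $G$ into nonempty \emph{trails}, each of which ends at a point without unused outgoing arcs.
We first bound their number.
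The \emph{excess} of a directed multigraph is $\sum_v\max\{0,\mathrm{indeg}(v)-\mathrm{outdeg}(v)\}$.

\begin{lemma}\label{lem:trails}
If $G$ has excess at most~$e$, then there are at most $n(e+1)$ trails.
\end{lemma}
\begin{proof}
Consider the graph of unused arcs at the moments between trails.
We claim that its excess never increases.
Removing a closed trail changes no degree difference.
Removing a trail from $u$ to $v\ne u$ lowers $\mathrm{indeg}(v)-\mathrm{outdeg}(v)$ by one, and the new value is nonnegative because $v$ has no outgoing arc left.
So the term of $v$ drops by one, while the term of $u$ grows by at most one.
This proves the claim.

After the first trail that ends at a point~$v$, this point has no unused outgoing arc, and hence at most $e$ unused incoming arcs.
Every further trail that ends at $v$ uses one of them.
\end{proof}

\begin{lemma}\label{lem:procedure}
If it is not interrupted, the procedure takes expected time at most $(1+3p)\Phi(R)+O(1)$.
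\end{lemma}
\begin{proof}
Let $x$ be the vector of $R$ and let $e:=\|\hat x-(x-y)\|_1$ be the error of the estimate.
We have $e\le n^2+\|y/p-x\|_1$.
Each entry $y_{uv}/p$ has mean $x_{uv}$ and variance at most $x_{uv}/p$.
By the Cauchy--Schwarz inequality and $\|x\|_1\le\Lambda(x)$,
\begin{equation}\label{eq:error}
\E[e]\le n^2+\sum_{u\ne v}\sqrt{x_{uv}/p}\le n^2+n\sqrt{\Lambda(x)/p}.
\end{equation}

Step~1 takes time at most $nD+2\Lambda(y)$.
By (\ref{eq:lipschitz}) and the monotonicity of~$\Phi$, the arcs of $G$ have total length
\begin{equation*}
\Lambda(x-y)+\Phi(\hat x)-\Lambda(\hat x)\le\Phi(x-y)+3De\le\Phi(x)+3De.
\end{equation*}
Apart from loops, $G$ arises from the circulation $z$ by adding or deleting $e$ arcs, so it has excess at most~$e$.
By Lemma~\ref{lem:trails}, the remaining moves of Step~3 take time at most $n(e+1)D+D$.
With $\E[\Lambda(y)]=p\Lambda(x)$ and (\ref{eq:error}), the expected total is at most
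\begin{equation*}
\Phi(x)+2p\Lambda(x)+O\bigl(1+\sqrt{\Lambda(x)}\bigr)\le\Phi(x)+3p\Lambda(x)+O(1).
\end{equation*}
The claim follows from $\Lambda(x)\le\Phi(x)$.
\end{proof}

\begin{proposition}\label{prop:survey}
For every finite metric space, we have $\rrand(M,c)\le c+1$.
If all requests are released at time~$0$, the bound improves to~$c$.
\end{proposition}
\begin{proof}
Let $r\le\optS$ be the last release time.
The last run of the procedure starts by time $r+D$.
Conditioned on everything before it, its input is a fixed set $R\subseteq\sigma$, and the marks are drawn afresh.
By Lemma~\ref{lem:opt}(b), we have $\Phi(R)\le\Phi(\sigma)\le c\cdot\optS$.
Lemma~\ref{lem:procedure} now yields
\begin{equation*}
\E[\survey(\sigma)]\le r+(1+3p)\,c\cdot\optS+O(1).
\end{equation*}
Since $p>0$ is arbitrary, both claims follow.
\end{proof}

\section{Lower Bound for Randomized Algorithms}\label{sec:randlower}

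An oblivious adversary cannot assign destinations by seat as in Proposition~\ref{prop:kappa}.
Instead, we draw them at random so that all of them contribute equally to the expected ride length.

\begin{lemma}\label{lem:random}
Let $s\in M$ and $X=(v_1,\dots,v_k)\in(M\setminus\{s\})^k$.
For every $\theta\in(0,1)$, we have
\begin{equation*}
\rrand(M,c)\ge c\,\lambda(s,X)\,(1-\theta)\,\theta^{(c-1)/k},
\end{equation*}
even if all requests are released at $s$ at time~$0$.
\end{lemma}
\begin{proof}
Let $\lambda:=\lambda(s,X)$, $d_i:=d(s,v_i)$ and $Z:=\sum_{i=1}^k1/d_i$.
Release $h$ requests at~$s$.
Each of them independently has \emph{type} $i$, and destination~$v_i$, with probability $1/(Zd_i)$.
Then $\E[\Lambda(\sigma)]=hk/Z$, and Lemma~\ref{lem:opt}(c) gives
\begin{equation}\label{eq:randopt}
\E[\optS]\le\frac{2hk}{cZ}+O(1).
\end{equation}

Fix an online algorithm and its random bits.
Let $\tau_j$ be the type of the $j$-th request that it loads, and let $Y_j(i)$ be the number of passengers of type $i$ just before this loading.
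Cut the trajectory into pieces as in the proof of Proposition~\ref{prop:kappa}.
The passengers of one type that are delivered in one piece form a \emph{group}, provided that there is at least one.
By (\ref{eq:lambda}), the length of a piece is at least $2\lambda\sum d_i$, where the sum is over the types of its groups.

No request is loaded within a piece, so all members of a group are on board when the piece begins.
If the $\ell$-th member of a group, in loading order, is the $j$-th request overall, we therefore have $Y_j(\tau_j)\ge\ell-1$.
Hence the weights $(1-\theta)\theta^{Y_j(\tau_j)}$ of the members of a group sum to at most~$1$, and we obtain
\begin{equation}\label{eq:groups}
\algS+D\ge2\lambda(1-\theta)\sum_{j=1}^hd_{\tau_j}\theta^{Y_j(\tau_j)}.
\end{equation}

The choice of the $j$-th request and the numbers $Y_j(i)$ are determined by $\tau_1,\dots,\tau_{j-1}$.
Given these types, all requests not yet loaded still have their original distribution.
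Since $\sum_iY_j(i)\le c-1$ and $t\mapsto\theta^t$ is convex and decreasing,
\begin{equation*}
\E\Bigl[d_{\tau_j}\theta^{Y_j(\tau_j)}\,\Big|\,\tau_1,\dots,\tau_{j-1}\Bigr]
=\frac1Z\sum_{i=1}^k\theta^{Y_j(i)}\ge\frac kZ\,\theta^{(c-1)/k}.
\end{equation*}
With (\ref{eq:groups}), this gives
\begin{equation*}
\E[\algS]\ge\lambda(1-\theta)\theta^{(c-1)/k}\cdot\frac{2hk}{Z}-D,
\end{equation*}
which remains true after averaging over the random bits.
A $\rho$-competitive algorithm satisfies $\E[\algS]\le\rho\,\E[\optS]+\beta$ on our distribution.
Comparing with (\ref{eq:randopt}) for $h\to\infty$ proves the claim.
\end{proof}

We apply the lemma twice, first with many more types than seats.

\begin{theorem}\label{thm:rand}
For every $c\in\N$, the supremum of $\rrand(M,c)$ over all finite metric spaces lies in $[c,c+1]$.
It equals $c$ if all requests are released at time~$0$.
Both statements also hold for the supremum over all finite subsets of the line.
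\end{theorem}
\begin{proof}
The upper bounds are Proposition~\ref{prop:survey}.
For the lower bound, let $K\ge2$, $M=\{0,K,K^2,\dots,K^k\}$, $s=0$ and $X=(K,\dots,K^k)$.
If $j$ is the largest element of~$I$, then $\tour(s,X_I)=2K^j$ and $\sum_{i\in I}K^i\le K^j/(1-1/K)$.
Thus $\lambda(s,X)\ge1-1/K$.
Lemma~\ref{lem:random} with $\theta=1/K$ gives
\begin{equation*}
\rrand(M,c)\ge c\,(1-1/K)^2K^{-(c-1)/k}.
\end{equation*}
This tends to $c$ if we let first $k$ and then $K$ tend to infinity.
\end{proof}

With as many types as seats, the lemma shows that $\kappa$ determines the competitive ratio of every finite space up to a constant factor.

\begin{theorem}\label{thm:every}
For every finite metric space $M$ and every $c\in\N$, we have
\begin{equation*}
\kappa\le\rdet(M,c)\le2\kappa\qquad\text{and}\qquad\kappa/4\le\rrand(M,c)\le2\kappa.
\end{equation*}
The best strict ratios, deterministic and randomized, lie in $[\kappa/4,\,6\kappa+5]$.
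\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:random} with $\theta=1/2$ to a pair $(s,X)$ that attains the maximum in~(\ref{eq:kappa}).
Then $k=c$, and we obtain $\rrand(M,c)\ge\kappa/4$.
The other bounds are Proposition~\ref{prop:kappa} and Theorem~\ref{thm:densest}.
\end{proof}

\section{Tight Bounds for the Line and the Grid}\label{sec:line}

It remains to compute $\kappa$ for the elevator.
Let $P_n:=\{0,1,\dots,n-1\}\subseteq\mathbb{R}$ with $n\ge2$.
In this section, constants in asymptotic notation are absolute.

\begin{lemma}\label{lem:linekappa}
We have $\frac14\min\{c,\log_2n\}\le\kappa(P_n,c)\le\min\{c,2H_n\}$.
\end{lemma}
\begin{proof}
For the upper bound, fix $s$ and $X\in(P_n\setminus\{s\})^c$, and let $\lambda:=\lambda(s,X)$.
Let $w_r$ be the sum of the distances from $s$ of those entries of $X$ that lie in $(s,s+r]$.
A closed walk of length at most $2r$ visits all of them, so $w_r\le r/\lambda$.
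The number of entries above $s$ is therefore
\begin{equation*}
\sum_{r=1}^n\frac{w_r-w_{r-1}}{r}=\frac{w_n}{n}+\sum_{r=1}^{n-1}\frac{w_r}{r(r+1)}\le\frac{H_n}{\lambda}.
\end{equation*}
The same bound holds below~$s$, so $c\lambda\le2H_n$.
We already know that $\kappa\le c$.

For the lower bound, let $s=0$ and $k:=\lceil\log_2n\rceil$.
Distribute the $c$ entries of $X$ over the floors $1,2,4,\dots,2^{k-1}$, with at most $\lceil c/k\rceil$ on each.
A subset whose highest floor is $2^j$ needs a closed walk of length $2^{j+1}$, and its distances sum to at most $2^{j+1}\lceil c/k\rceil$.
Hence
\begin{equation*}
\kappa(P_n,c)\ge\frac{c}{2\lceil c/k\rceil}\ge\frac14\min\{c,k\}.\qedhere
\end{equation*}
\end{proof}

\begin{theorem}\label{thm:line}
For an elevator with capacity $c\in\N$ and $n\ge2$ equally spaced floors, we have
\begin{equation*}
\tfrac1{16}\min\{c,\log_2n\}\le\rrand(P_n,c)\le\rdet(P_n,c)\le\min\{2c,4H_n\}.
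\end{equation*}
The best strict ratios, deterministic and randomized, are $\Theta(\min\{c,\log n\})$ as well.
The lower bound holds even if all passengers are waiting on the ground floor at time~$0$.
\end{theorem}
\begin{proof}
Combine Theorem~\ref{thm:every} with Lemma~\ref{lem:linekappa}.
For the last claim, apply Lemma~\ref{lem:random} with $\theta=1/2$ to the point $s=0$ and the tuple $X$ from the proof of Lemma~\ref{lem:linekappa}.
\end{proof}

On the line, the ratio thus stops growing once the capacity exceeds $\log n$.
This is no longer true in two dimensions.
Let $Q_n:=\{0,\dots,n-1\}^2$ with the $\ell_1$-metric.

\begin{theorem}\label{thm:grid}
For $n\ge2$ and $c\le n$, the best competitive ratio on $Q_n$ is $\Theta(\min\{c,\sqrt{c\log n}\})$, deterministic or randomized, strict or not.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:every}, it suffices to estimate~$\kappa$.
For any $s$ and $X\in(Q_n\setminus\{s\})^c$, there is a power of two $r$ such that $g\ge\max\{1,c/(\log_2n+2)\}$ entries have distance in $[r,2r)$ from~$s$.
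Any $g$ points in a square of side $O(r)$ lie on a closed walk of length $O(r\sqrt g)$, as one sees by sweeping $\lceil\sqrt g\,\rceil$ horizontal strips.
Thus $\lambda(s,X)=O(1/\sqrt g)$, which gives the upper bound.

For the lower bound we may assume $n\ge64$, since $\kappa\ge1$.
Let $s=(0,0)$, $k:=\lfloor\frac13\log_2n\rfloor$ and $u:=\lceil\sqrt{c/k}\,\rceil$, so that $u2^k\le2n^{5/6}\le n$.
For $0\le j<k$, let level $j$ consist of the $u^2$ points $2^j(u+a,u+b)$ with $a,b\in\{0,\dots,u-1\}$.
These are $ku^2\ge c$ distinct points of~$Q_n$, and we let $X$ list any $c$ of them.
A point of level $j$ has distance less than $4u2^j$ from~$s$, and distance at least $2^{j-1}$ from $s$ and from every other listed point.
A closed walk that visits it therefore spends at least a $1/(8u)$ fraction of its distance from $s$ on the step that reaches it.
Hence $\lambda(s,X)\ge1/(16u)$, and $\kappa\ge c/(16u)\ge\frac1{32}\min\{c,\sqrt{ck}\}$.
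\end{proof}

\end{document}
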